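# THE OSCILLATION MODULUS OF THE UNIFORM EMPIRICAL PROCESS IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Einmahl & Ruymgaart found the almost sure limit of the oscillation modulus of the uniform empirical process on $[0,1]^d$ for fixed $d$ and $h^d=c\,n^{-1}\log n$. For this bandwidth we determine the exact first-order almost sure behavior with $d$ depending arbitrarily on $n$. More generally, one norming is shown to be exact uniformly in $d$ and $h$, provided $nh^d\ge1$, $\log(1/h^d)/\log\log n\to\infty$ and $d=o(n\log^2(1/h^d))$. The last condition is sharp. Beyond it the limit is the independence ratio of a sparse random graph.

*AMS subject classifications:* Primary 60F15; Secondary 60D05, 60G17.
*Key words and phrases:* empirical process, oscillation modulus, high dimension, Erdős–Rényi law.

## 1. INTRODUCTION AND NOTATION

Let $X_{ij}$, $i,j\in\mathbb N$, be independent and uniform on $(0,1)$. In dimension $d$ we observe $X_i=(X_{i1},\dots,X_{id})$. Write $N_n(R)=\#\{i\le n:X_i\in R\}$ and $|R|$ for the volume of $R$. For $h\in(0,1)$, let $\mathcal R_h$ consist of the rectangles $\prod_j(s_j,t_j]\subset[0,1]^d$ with no side longer than $h$. The oscillation modulus $\omega_{n,d}(h)$ is given by

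$$M=M_{n,d}(h)=n^{1/2}\omega_{n,d}(h)=\sup_{R\in\mathcal R_h}\big|N_n(R)-n|R|\big|.\tag{1.1}$$

We abbreviate

$$\mu=nh^d,\qquad L=\log(1/h^d),\qquad \eta=h^{-1}-1,\qquad H=d\log(1+d\eta).$$

Note that $d\eta\ge L$, $H\ge L$ and $H/d\ge\log(1+L)$. Put $g(x)=(1+x)\log(1+x)-x$, and for $c>0$ define $\beta_c^+>1$ by $g(\beta_c^+-1)=1/c$. Theorem 2.1 of Einmahl & Ruymgaart [7] states that, for fixed $d$,

$$M_{n,d}(h_n)\sim c(\beta_c^+-1)\log n\ \text{ a.s.},\qquad\text{where } h_n=(c\,n^{-1}\log n)^{1/d}.\tag{1.2}$$

The case $d=1$ is due to Mason, Shorack & Wellner [13]. Other bandwidths are treated in Stute [14], Einmahl & Ruymgaart [8] and Einmahl [6]. Functional versions were given by Deheuvels & Mason [4], Mason [12] and Varron [16], and versions uniform in the bandwidth by Varron & Van Keilegom [17]. Chan [3] has exact tail asymptotics for Poisson scan statistics. All these papers keep $d$ fixed. For growing $d$, the closest results we know give orders of magnitude only. They concern the star discrepancy of a random sample (Doerr [5]) and cliques in sparse sup-norm graphs on the torus (Friedrich et al. [9]).

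In this note the dimension is left free. The function

$$\Delta(s)=\frac{\mu}{s}\,g\Big(\frac s\mu\Big)-\frac ds\log\big(1+\eta\min(s,d)\big),\qquad s>0,\tag{1.3}$$

is continuous and increases strictly from $-d\eta$ to $\infty$. Our norming $\tau=\tau(n,d,h)$ is its unique zero. Theorem 3.1 shows that $M/\tau\to1$ a.s., uniformly over the pairs $(d,h)$ described in the abstract. Theorem 4.1 treats $d$ of order $nL^2$ or larger, when $L\to\infty$. Corollary 4.1 lists the five regimes that result for the bandwidth in (1.2). The first of them contains (1.2), including the lower bound, whose derivation is omitted in [7].

The main new tool is the two-sided inequality of Theorem 2.1, valid for all $n$, $d$ and $h$. The idea of upgrading a weak second moment bound by concentration is taken from Frieze [10]. The covering by cubes and the blocking in Section 3 follow [7] and [13].

We end this section with the known inequalities that will be needed. For a half-open rectangle $Q\subset[0,1]^d$, let $Z=Z(Q)$ be the supremum in (1.1) restricted to $R\subset Q$. Such suprema are unchanged on passing to a suitable countable subclass.

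**THEOREM 1.1.** *For $u>0$ and $\sigma^2\ge\mu+2EZ$,*

$$P(Z\ge EZ+u)\le\exp\big(-\sigma^2g(u/\sigma^2)\big)\le\exp\Big(\frac{-u^2}{2\sigma^2+2u}\Big),\tag{1.4}$$

$$P(Z\le EZ-u)\le\exp\Big(\frac{-u^2}{2\sigma^2+2u}\Big).\tag{1.5}$$

*Moreover, for an absolute constant $C_0$,*

$$EZ\le C_0(dn|Q|)^{1/2}.\tag{1.6}$$

Inequality (1.4) is due to Bousquet [2], and (1.5) to Klein & Rio [11, Theorem 1.2]. Inequality (1.6) follows from [15, Theorems 2.6.7 and 2.14.1] with envelope $1_Q$, since rectangles have VC dimension $2d$.

## 2. THE FULLEST RECTANGLE

Let $K=\max_{R\in\mathcal R_h}N_n(R)$, so that $|M-K|\le\mu$. We say that a set of numbers *fits* if it lies in $[s,s+h]$ for some $s\in[0,1-h]$.

**LEMMA 2.1.** *A set of $k$ independent uniform variables fits with probability $p_k=h^k(1+k\eta)$. If two such sets share $j$ variables and are otherwise independent, then both fit with probability $q_{k,j}\le p_k^{2-j/k}$.*

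PROOF. Let $[a,b]\subset[0,1-h]$. Then $m$ uniform variables lie in $[s,s+h]$ for some $s\in[a,b]$ with probability

$$h^m+mh^{m-1}(b-a).\tag{2.1}$$

Indeed, either all of them lie in $[b,b+h]$, or the smallest equals some $s\in[a,b)$ and the others lie in $[s,s+h]$. The choice $[a,b]=[0,1-h]$ gives $p_k$, the classical law of the range.

The case $j=0$ is clear, so let $j\ge1$ and $m=k-j$. The points $s\in[0,1-h]$ for which $[s,s+h]$ contains the shared variables form an interval, which is nonempty with probability $p_j$. By Fubini's theorem its length $\ell$ satisfies $E\ell=h^{j+1}\eta$ and

$$E\ell^2=2\int_0^{1-h}(1-h-w)(h-w)_+^j\,dw=2h^{j+2}\int_0^\eta(\eta-u)(1-u)_+^j\,du.$$

Conditioning on the shared variables and using (2.1), we get

$$q_{k,j}=h^{2m}\big(p_j+2mE\ell/h+m^2E\ell^2/h^2\big)=h^{k+m}f(\eta),$$

where

$$f(x)=1+(k+m)x+2m^2\int_0^x(x-u)(1-u)_+^j\,du.$$

On the other hand $p_k^{2-j/k}=h^{k+m}F(\eta)$, with $F(x)=(1+kx)^{1+m/k}$. Now $f(0)=F(0)$, $f'(0)=F'(0)$, and for $x\ge0$

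$$f''(x)=2m^2(1-x)_+^j\le m(k+m)e^{-jx}\le m(k+m)(1+kx)^{-j/k}=F''(x).$$

Hence $f\le F$. Q.E.D.

Define the increasing functions

$$G(s)=L-\frac ds\log(1+s\eta),\qquad \Phi(s)=\log\frac sn+G(s)=\log\frac s\mu-\frac ds\log(1+s\eta),$$

so that $p_k^d=e^{-kG(k)}$. For $s\ge1$,

$$\frac{(s-1)L^2}{2(d+sL)}\le G(s)\le\tfrac12ds\eta^2.\tag{2.2}$$

The upper bound follows from $L\le d\eta$ and $\log(1+x)\ge x-x^2/2$. For the lower bound, fix $d$ and $s$ and write $\eta=e^{L/d}-1$. Then $G$ vanishes at $L=0$, and

$$\frac{\partial G}{\partial L}=\frac{(s-1)\eta}{1+s\eta}\ge\frac{(s-1)L}{d+sL}.$$

Integration gives the claim.

**THEOREM 2.1.** *For all $n$, $d$, $h$ and all integers $1\le k\le n$,*

$$\exp\big(-ke^{\Phi(k)}\big)\le P(K\ge k)\le\binom nke^{-kG(k)}\le\exp\big(k-k\Phi(k)\big).\tag{2.3}$$

PROOF. Let $Y$ count the $k$-subsets of the sample that fit in every coordinate. Almost surely, $K\ge k$ if and only if $Y>0$. The upper bounds follow from $EY=\binom nkp_k^d$ and $\binom nk\le(en/k)^k$.

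Let $A$ and $B$ be independent uniformly chosen $k$-subsets of $\{1,\dots,n\}$, and put $\rho=e^{G(k)}\ge1$. By Lemma 2.1,

$$\frac{EY^2}{(EY)^2}\le E\rho^{\#(A\cap B)}=\sum_{j=0}^k\binom kj(\rho-1)^jP(\{1,\dots,j\}\subset B)\le\Big(1+\frac{\rho k}n\Big)^k.$$

Since $\rho k/n=e^{\Phi(k)}$ and $P(Y>0)\ge(EY)^2/EY^2$, the lower bound follows. Q.E.D.

## 3. THE STRONG LIMIT

Call a sequence of triples $(n,d,h)$ *admissible* if

$$n\to\infty,\qquad \mu\ge\tfrac12,\qquad L\to\infty,\qquad d=o(nL^2).$$

Put $\Gamma=\tau^2/(\mu+\tau)$. Two consequences of (1.3) will be used. First, if $s/\mu\to\infty$, then

$$\Delta(s)=\Phi(s)-1+\frac ds\log\frac{1+s\eta}{1+\min(s,d)\eta}+o(1).\tag{3.1}$$

The third term on the right vanishes for $s\le d$ and always lies in $[0,1/e]$. Second, if $n\le n'$, $h\le h'$ and $\mu'=n'h'^d$, then

$$\tau(n',d,h')\le(\mu'/\mu)\,\tau(n,d,h).\tag{3.2}$$

Indeed, on passing from $(n,h,s)$ to $(n',h',s\mu'/\mu)$, the first term in (1.3) is unchanged and the subtracted term does not increase.

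**LEMMA 3.1.** *Along an admissible sequence the following statements hold.*

(a) *If $\tau=O(\mu)$, then eventually $\mu g(\tau/\mu)=H$. Moreover $H\asymp\tau^2/\mu\asymp\Gamma$ and $d=o(H)$.*

(b) *If $\tau/\mu\to\infty$, then $\tau=o(n)$ and $\Phi((1\pm\varepsilon)\tau)\to\pm\infty$ for every $\varepsilon\in(0,\frac12)$.*

(c) *In all cases, $\Gamma\ge\min(L,(\log n)^{1/2})$ eventually, and $d=O(\Gamma L^2)$.*

PROOF. (a) At $s=\tau$ the first term in (1.3) is bounded. If $\tau\le d$, the subtracted term is at least $\log(1+L)$, which tends to infinity. So eventually $\tau>d$, that is, $\mu g(\tau/\mu)=H$. The rest follows since $g(x)\asymp x^2$ for bounded $x\ge0$ and $H/d\to\infty$.

(b) By (3.1), $\Phi(\tau)=O(1)$. By (2.2), $G(\delta n)\to\infty$ and hence $\Phi(\delta n)\to\infty$ for every $\delta>0$. Thus $\tau=o(n)$. Next,

$$s\Phi'(s)=1+\frac ds\chi(s\eta),\qquad \chi(x)=\log(1+x)-\frac x{1+x}.$$

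The function $\chi$ is increasing, of order $x^2$ near $0$, and of order $\log x$ at infinity. Hence there is an absolute $c_1>0$ such that, for $s\in[\tau/2,2\tau]$,

$$s\Phi'(s)\ge c_1\frac d\tau\log(1+\tau\eta)=c_1\Big(\log\frac\tau\mu-\Phi(\tau)\Big)\qquad\text{if }\tau\eta\ge1,$$

$$s\Phi'(s)\ge \tfrac12c_1d\tau\eta^2\ge c_1G(\tau)=c_1\Big(\log\frac n\tau+\Phi(\tau)\Big)\qquad\text{if }\tau\eta<1.$$

Both lower bounds tend to infinity, and integration gives the assertion.

(c) When $\tau\le\mu$, part (a) gives $\Gamma\ge\tau^2/(2\mu)\ge H\ge L$ eventually. When $\tau>\mu\ge\frac12$, we have $\Gamma\ge\tau/2$ and

$$\tau\log(1+2\tau)\ge\mu g(\tau/\mu)\ge d\log(1+\eta/2)\ge L/2.$$

Since $L+\log\mu=\log n$, it follows that $2\tau\log(1+2\tau)+\log\tau\ge\log n$. So $\tau\ge2(\log n)^{1/2}$ eventually.

For the bound on $d$ we may pass to subsequences. In case (a), $d=o(\Gamma)$. In case (b), $\Gamma\sim\tau$, and we may assume $d>L$. Then $\eta\le2L/d$, and (2.2) gives $2\tau L^2/d\ge G(\tau)\to\infty$. Q.E.D.

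**LEMMA 3.2.** *Along an admissible sequence $EM\sim\tau$. For every $\varepsilon\in(0,\frac12)$, eventually*

$$P(|M-\tau|\ge\varepsilon\tau)\le2\exp(-\varepsilon^2\Gamma/28).\tag{3.3}$$

PROOF. We first show that, for every $\varepsilon\in(0,\frac12)$,

$$P(M>(1+\varepsilon)\tau)\to0,\qquad P(M\ge(1-\varepsilon)\tau)\ge e^{-o(\Gamma)}.\tag{3.4}$$

By passing to subsequences it suffices to consider two cases.

*Case 1: $\tau/\mu\to\infty$.* Here $\Gamma\sim\tau$ and $|M-K|=o(\tau)$. Apply the upper bound in (2.3) with $k=\lceil(1+\varepsilon/2)\tau\rceil$ and the lower bound with $k=\lfloor(1-\varepsilon/2)\tau\rfloor$. Lemma 3.1(b) then gives (3.4).

*Case 2: $\tau=O(\mu)$.* We use Lemma 3.1(a) throughout. Consider the cubes of side $h+h/d$ whose lower corners lie in $(h/d)\mathbb Z^d\cap[0,1-h]^d$, intersected with the unit cube. There are at most $(1+d\eta)^d=e^H$ of them, each has volume at most $eh^d$, and each $R\in\mathcal R_h$ lies in one of them.

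Put $m=C_0(ed\mu)^{1/2}$ and $\sigma^2=\mu+2m$. Then $m=o(\tau)$ and $\sigma^2\sim\mu$. By (1.4), (1.6) and the convexity of $g$, eventually

$$P(M>(1+\varepsilon)\tau)\le\exp\Big(H-\sigma^2g\Big(\frac{(1+\varepsilon)\tau-m}{\sigma^2}\Big)\Big)\le e^{-\varepsilon H/2}\to0.$$

For the second half of (3.4), let $u=(1-\varepsilon)\tau$ and $J=\mu g(u/\mu)\le(1-\varepsilon)H$. Let $v=h^d$ and $\pi=P(\mathrm{Bin}(n,v)\ge\mu+u)$. We claim that

$$\pi\ge\exp(-J-o(H)).\tag{3.5}$$

Put $u'=u+(\tau^2\mu)^{1/4}$ and $v'=(\mu+u')/n$. Since $\tau^2/\mu\to\infty$, we have $u'-u=o(\tau)$ and $(u'-u)/\mu^{1/2}\to\infty$. Also $v'=O(v)\to0$. By Chebyshev's inequality, $\pi'=P(\mathrm{Bin}(n,v')\ge\mu+u)\to1$. The relative entropy of $\mathrm{Bin}(n,v')$ with respect to $\mathrm{Bin}(n,v)$ is

$$D=\mu g\Big(\frac{u'}\mu\Big)+n(1-v)\,g\Big(\frac{v-v'}{1-v}\Big)\le J+\frac{(u'-u)u'}\mu+\frac{vu'^2}{(1-v)\mu}=J+o(H),$$

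where we used $g'(x)\le x$ and $g(x)\le x^2$. The standard inequality $\pi'\log(1/\pi)\le D+\log2$ now gives (3.5).

Let $Q_s=s+(0,h]^d$, and let $W$ be the proportion, in Lebesgue measure, of those $s\in[0,1-h]^d$ with $N_n(Q_s)\ge\mu+u$. Then $EW=\pi$, and $W>0$ implies $M\ge u$. Fix $\theta\in(0,1)$.

If $\|s-s'\|_1\ge h\log(1/\theta)$, then $|Q_s\cap Q_{s'}|\le\theta v$. Put $\beta=1+u/\mu$ and apply Markov's inequality to $\beta^{N_n(Q_s)+N_n(Q_{s'})}$. The probability that both counts reach $\mu+u$ is then seen to be at most

$$\beta^{-2\beta\mu}\big(1+2v(\beta-1)+\theta v(\beta-1)^2\big)^n\le\exp(-2J+\theta u^2/\mu).$$

For the other pairs $(s,s')$ we bound this probability by $\pi$. Since $d\eta\ge1$ eventually, the proportion of these pairs is at most

$$\frac{(2h\log(1/\theta))^d}{d!\,(1-h)^d}\le\Big(\frac{2e\log(1/\theta)}{d\eta}\Big)^d\le\big(4e\log(1/\theta)\big)^de^{-H}=e^{-H+o(H)}.$$

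Together with (3.5), this yields

$$\frac1{P(M\ge u)}\le\frac{EW^2}{\pi^2}\le\exp\big(\theta\tau^2/\mu+o(H)\big)+\exp\big(-\varepsilon H+o(H)\big).$$

As $\theta$ is arbitrary and $\tau^2/\mu\asymp H\asymp\Gamma$, (3.4) is proved.

We now turn to the mean, recalling that $\Gamma\to\infty$. Suppose $EM\ge(1+2\varepsilon)\tau$ along a subsequence. Then $w=EM-(1+\varepsilon)\tau$ satisfies $w\ge\varepsilon\tau$ and $EM=O(w)$. So (1.5) gives $P(M\le(1+\varepsilon)\tau)\to0$, contradicting (3.4).

Suppose instead that $EM\le(1-2\varepsilon)\tau$ along a subsequence. Then (1.4) gives $P(M\ge(1-\varepsilon)\tau)\le e^{-\varepsilon^2\Gamma/6}$, again contradicting (3.4).

Hence $EM\sim\tau$. Inequality (3.3) follows from (1.4) and (1.5) with $u=\varepsilon\tau/2$ and $\sigma^2=\mu+3\tau$. Q.E.D.

**THEOREM 3.1.** *Let $b_n/\log\log n\to\infty$ and $\delta_n\to0$. Let $\mathcal P_n$ be the set of all $(d,h)\in\mathbb N\times(0,1)$ with*

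$$nh^d\ge1,\qquad \log(1/h^d)\ge b_n,\qquad d\le\delta_n\,n\log^2(1/h^d).$$

*Then*

$$\lim_{n\to\infty}\ \sup_{(d,h)\in\mathcal P_n}\Big|\frac{n^{1/2}\omega_{n,d}(h)}{\tau(n,d,h)}-1\Big|=0\quad\text{a.s.}\tag{3.6}$$

PROOF. Let $n_r=\lfloor\exp(r^{1/2})\rfloor$ and $v_i=\exp(-i^{1/2})$. Call $(r,i,d)$ *relevant* if there are $n\in[n_r,n_{r+1})$ and $h$ with $(d,h)\in\mathcal P_n$ and $v_{i+1}<h^d\le v_i$. In that case $i\le r+1$.

Put $h_-=v_{i+1}^{1/d}$ and $h_+=v_i^{1/d}$. Subscripts $-$ and $+$ will refer to the triples $(n_r,d,h_-)$ and $(n_{r+1},d,h_+)$. As $r\to\infty$ we have $\mu_+/\mu_-\to1$, and both triples form admissible sequences, however the relevant $(i,d)$ is chosen for each $r$. The lemmas therefore apply uniformly in $(i,d)$. In particular, by Lemma 3.1(c),

$$\Gamma_\pm/\log r\to\infty,\qquad d=O(r\Gamma_\pm).\tag{3.7}$$

Fix $\varepsilon\in(0,\frac12)$. With $n$ ranging over $[n_r,n_{r+1}]$, define

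$$A_+=\{\max_nM_{n,d}(h_+)>(1+2\varepsilon)\tau_+\},\qquad A_-=\{\min_nM_{n,d}(h_-)<(1-2\varepsilon)\tau_-\}.$$

On $A_+$, stop at the first $n$ at which the bound is exceeded, and select a rectangle $R$ that exceeds it. The further increment of $N_n(R)-n|R|$ up to time $n_{r+1}$ is conditionally centered, with variance at most $\mu_+=o(\tau_+^2)$. By Chebyshev's inequality, for large $r$,

$$P(A_+)\le2P\big(M_{n_{r+1},d}(h_+)>(1+\varepsilon)\tau_+\big).$$

If $M_{n_r,d}(h_-)>(1-\varepsilon)\tau_-$, select at time $n_r$ a rectangle whose deviation exceeds this bound. For $A_-$ to occur, its centered count must change by more than $\varepsilon\tau_-$ within the block. Since $n_{r+1}-n_r\le n_r$ for large $r$, Bernstein's maximal inequality gives

$$P(A_-)\le P\big(M_{n_r,d}(h_-)\le(1-\varepsilon)\tau_-\big)+2\exp(-\varepsilon^2\Gamma_-/2).$$

By (3.3) and (3.7), uniformly in the relevant $(i,d)$,

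$$P(A_\pm)\le4\exp(-\varepsilon^2\Gamma_\pm/28)=O(\Gamma_\pm^{-2}r^{-5})=O(d^{-2}r^{-3}).$$

This is summable over the relevant triples. By the Borel–Cantelli lemma and monotonicity in $h$, almost surely

$$(1-2\varepsilon)\tau_-\le M_{n,d}(h)\le(1+2\varepsilon)\tau_+$$

for all large $n$ and all $(d,h)\in\mathcal P_n$. Finally, (3.2) gives $\tau_+\le(1+o(1))\tau$ and $\tau\le(1+o(1))\tau_-$, uniformly. Q.E.D.

If $\mu/H\to\infty$, then $\tau\sim(2\mu H)^{1/2}$. Within $\mathcal P_n$, Stute's norming $(2h^d\log(1/h^d))^{1/2}$ for $\omega_{n,d}(h)$ thus becomes $\big(2h^d\,d\log(1+d(h^{-1}-1))\big)^{1/2}$.

## 4. THE CRITICAL DIMENSION AND EXPLICIT RATES

Consider a graph on $n$ vertices with $(\lambda/2+o(1))n$ edges, drawn independently and uniformly from all pairs. Bayati, Gamarnik & Tetali [1, Theorem 1] proved that its expected independence number, divided by $n$, has a limit $\alpha(\lambda)$. Adding or deleting an edge changes the independence number by at most one. So the $o(1)$ term is immaterial, and $\alpha(0)=1$.

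**THEOREM 4.1.** *Let $d=d(n)$ and $h=h(n)$ satisfy $L\to\infty$ and $nL^2/d\to\lambda\in[0,\infty)$. Then*

$$n^{-1/2}\omega_{n,d}(h)\to\alpha(\lambda)\quad\text{a.s.}$$

*Moreover $\lim\tau/n>\alpha(\lambda)$, so the condition $\delta_n\to0$ in Theorem 3.1 cannot be relaxed.*

PROOF. Since $\mu=o(n)$, we may replace $M$ by $K$. Let $E_j$ be the set of pairs $\{i,i'\}$ with $|X_{ij}-X_{i'j}|\ge h$. Then $K$ is the independence number of the graph with edge set $\bigcup_{j\le d}E_j$.

Put $\zeta=1-h\sim L/d$, so that $n\zeta\to0$ and $dn\zeta^2\to\lambda$. A given pair belongs to $E_j$ with probability $\zeta^2$. Given that it does, $\#E_j\ge2$ requires the $j$-th coordinate of a third observation to be within $\zeta$ of $0$ or $1$. This has probability at most $2n\zeta$. The sets $E_j$ with $\#E_j\ge2$ therefore contribute at most $d\binom n2\zeta^2\cdot2n\zeta=o(n)$ edges in expectation, and we discard them.

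The number of remaining edges, counted with multiplicity, is binomial with mean $\lambda n/2+o(n)$. Given their number, they are independent and uniform. Hence $EK/n\to\alpha(\lambda)$. Changing one observation changes $K$ by at most one, so $P(|K-EK|>\varepsilon n)\le2e^{-2\varepsilon^2n}$ by the bounded differences inequality. Almost sure convergence follows.

By (2.2), $G(an)\to\lambda a/2$ for every $a>0$. So (3.1) shows that $\tau/n\to a_\lambda$, the root of $\log a+\lambda a/2=1$. If $a_\lambda>1$ we are done. Otherwise, take $a<a_\lambda$ and $k=\lceil an\rceil$. The first upper bound in (2.3) has exponential rate

$$-a\log a-(1-a)\log(1-a)-\lambda a^2/2.$$

As $a\uparrow a_\lambda$, this tends to $-a_\lambda-(1-a_\lambda)\log(1-a_\lambda)<0$. Hence $\alpha(\lambda)<a_\lambda$. Q.E.D.

We return to the bandwidth in (1.2). Every sequence of dimensions has a subsequence that falls under one of the following cases.

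**COROLLARY 4.1.** *Let $c>0$, $d=d(n)$, $h_n=(c\,n^{-1}\log n)^{1/d}$, $M_n=n^{1/2}\omega_{n,d}(h_n)$ and $\lambda_n=n(\log n)^2/d$. The following statements hold almost surely.*

(i) *If $d\log\log n/\log n\to a\in[0,\infty)$, then $M_n\sim c\,(\beta^+_{c/(1+a)}-1)\log n$.*

(ii) *If $d\log\log n/\log n\to\infty$ and $\log d=o(\log n)$, then*

$$M_n\sim d\,\frac{\log(\log n/\log d)}{\log(d\log\log n/\log n)}.$$

(iii) *If $\log d/\log n\to\gamma\in(0,1)$, then $M_n\sim x_\gamma d/\log n$, where $x_\gamma>0$ solves $\log(1+x)=\gamma x$.*

(iv) *If $\log d/\log n\to1$ and $\lambda_n\to\infty$, then $M_n\sim2n\lambda_n^{-1}\log\lambda_n$.*

(v) *If $\lambda_n\to\lambda\in[0,\infty)$, then $M_n\sim\alpha(\lambda)n$.*

PROOF. Here $L\sim\log n$, so (v) is Theorem 4.1. In the other cases $M_n\sim\tau$ by Theorem 3.1, and it remains to locate the zero of $\Delta$.

(i) We have $h_n\to0$ and $H=L+d\log d+O(d)\sim(1+a)\log n$. The solution of $\mu g(s/\mu)=H$ is of order $\log n$. It therefore exceeds $d$ eventually, and equals $\tau$.

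(ii) Write the asserted rate as $dB/D$, where $B$ and $D$ are the two logarithms. Both tend to infinity. Let $s=y\,dB/D$ with $y>0$ fixed.

If $d\le(\log n)^2$, then $B\sim\log\log n$ and $\min(s,d)\asymp d$. Also $\log(d\eta)\sim\log\log n$, because $L\le d\eta\le Le^{L/d}$. If $d>(\log n)^2$, then $D\asymp\log d$, $d\eta\sim\log n$ and $\eta\min(s,d)\asymp Be^B$.

In both cases $\log(s/\mu)\sim D$ and $\log(1+\eta\min(s,d))\sim B$. Hence $s\Delta(s)=(y-1+o(1))dB$.

(iii) For $s=xd/\log n$ we have $s\eta\to x$ and $\log(s/\mu)\sim\gamma\log n$. Hence $s\Delta(s)/d\to\gamma x-\log(1+x)$.

(iv) For $s=2yn\lambda_n^{-1}\log\lambda_n$ we have $sL/d\to0$ and $s/\mu\to\infty$, because $\log\lambda_n=o(\log n)$. By (2.2), $G(s)\sim y\log\lambda_n$, while $\log(s/n)\sim-\log\lambda_n$. So (3.1) gives $\Delta(s)=(y-1+o(1))\log\lambda_n$.

In (ii)–(iv) the monotonicity of $\Delta$ completes the proof. Q.E.D.

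## REFERENCES

[1] Bayati, M., Gamarnik, D. & Tetali, P.: Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab. 41*, 4080–4115 (2013).

[2] Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris 334*, 495–500 (2002).

[3] Chan, H.P.: Maxima of moving sums in a Poisson random field. arXiv:0708.2764.

[4] Deheuvels, P. & Mason, D.M.: Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab. 20*, 1248–1287 (1992).

[5] Doerr, B.: A lower bound for the discrepancy of a random point set. arXiv:1210.0572.

[6] Einmahl, J.H.J.: *Multivariate Empirical Processes.* CWI Tract 32, Amsterdam (1987).

[7] Einmahl, J.H.J. & Ruymgaart, F.H.: A strong law for the oscillation modulus of the multivariate empirical process. *Statist. Decisions 3*, 357–362 (1985).

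[8] Einmahl, J.H.J. & Ruymgaart, F.H.: The almost sure behaviour of the oscillation modulus of the multivariate empirical process. *Statist. Probab. Lett. 6*, 87–96 (1987).

[9] Friedrich, T., Göbel, A., Katzmann, M. & Schiller, L.: Cliques in high-dimensional geometric inhomogeneous random graphs. arXiv:2302.04113.

[10] Frieze, A.M.: On the independence number of random graphs. *Discrete Math. 81*, 171–175 (1990).

[11] Klein, T. & Rio, E.: Concentration around the mean for maxima of empirical processes. *Ann. Probab. 33*, 1060–1077 (2005).

[12] Mason, D.M.: A uniform functional law of the logarithm for the local empirical process. *Ann. Probab. 32*, 1391–1418 (2004).

[13] Mason, D.M., Shorack, G.R. & Wellner, J.A.: Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrsch. Verw. Gebiete 65*, 83–97 (1983).

[14] Stute, W.: The oscillation behavior of empirical processes: The multivariate case. *Ann. Probab. 12*, 361–379 (1984).

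[15] van der Vaart, A.W. & Wellner, J.A.: *Weak Convergence and Empirical Processes.* Springer, New York (1996).

[16] Varron, D.: A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function. arXiv:1201.5515.

[17] Varron, D. & Van Keilegom, I.: Uniform in bandwidth exact rates for a class of kernel estimators. arXiv:1201.5507.
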